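# The Cost of Conditioning on the Design in Nonlinear Autoregression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Design-adapted wavelet estimators treat the ordered lagged values of an autoregression as a fixed design. We measure the resulting error by $\Delta_n$, the mean squared Wasserstein distance between white noise and the conditional law of all $n$ innovations given the design. For a univariate series with Gaussian innovations, conditional scale at least one and polynomially bounded first moments, we show that $\Delta_n\le CV_n\log^{3/2}n$, where $V_n$ is the expected number of unit intervals visited. No stationarity, mixing or smoothness is required, and in this generality the logarithmic factor is sharp. For homoscedastic Gaussian models of order one, $V_n$ is also a lower bound up to logarithmic terms. Thus $\Delta_n=O(\log^2n)$ for every bounded measurable autoregression function, and $\Delta_n=n^{1/2+o(1)}$ for the random walk. For Gaussian innovations in dimension $d\ge3$, the exact order is $n^{1-2/d}$ under a moment condition. We also give a weaker bound for the normal scores of univariate innovations with a smooth positive density of finite Fisher information. These results transfer the fixed-design risk of Lipschitz estimators to autoregressions, conditionally on the design.

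**Keywords:** autoregressive design, conditional risk, design-adapted wavelets, optimal matching, strong approximation.

## 1 Introduction

Consider the nonlinear autoregression model
$$X_t=m(X_{t-1})+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
with i.i.d. innovations. Delouille and von Sachs [7] estimate $m$ with wavelets built on the empirical quantiles of $X_0,\dots,X_{n-1}$. They take the coefficients of $m$ in this random basis as the target and set aside their variability, which is due to the design alone. In regression, this is justified by conditioning on the design. In (1.1), the design is made from the noise itself. How far from white noise are the innovations, once the design is known?

We obtain three results on the cost $\Delta_n$ of this conditioning, defined in (2.2).

1. For Gaussian innovations in (1.1), and under a weak moment condition, the cost equals the expected number of unit intervals visited by the series, up to logarithmic terms. The upper bound also holds for heteroscedastic models of any order with scale at least one.
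2. For vector series of dimension $d\ge3$ with Gaussian innovations and a bounded moment of order greater than $2d/(d-2)$, the cost has exact order $n^{1-2/d}$, whatever the dynamics.
3. In the Gaussian model (1.1) with bounded $m$, every estimator that is nonexpansive in the responses has the same root risk, given the design, as in fixed-design regression. The error is $O(n^{-1/2}\log n)$ in quadratic mean.

The closest earlier work is that of Neumann and Kreiss [16]. They couple a stationary, geometrically mixing autoregression with a regression on another, i.i.d. design, and control sums of errors over intervals. Grama and Neumann [11] prove local asymptotic equivalence with regression for Hölder smoothness above $5/2$. Both papers allow non-Gaussian innovations. Risk bounds with weak mixing assumptions, or with adaptively chosen covariates, are given in [20, 12, 5]. These results are unconditional. Here the design is kept exactly, the approximating noise is independent of it, and the whole error vector is controlled. We know of no earlier bound of this kind.

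Section 2 defines the cost, and Section 3 gives the assumptions and the method. The main results are stated in Section 4 and applied to estimation in Section 5. Section 6 contains the proofs.

## 2 Design-adapted wavelet transform given the design

Let $\mathbf x=(x_1<\dots<x_n)$ be the ordered values of $X_0,\dots,X_{n-1}$. If $x_i=X_{t-1}$, put $Y_i=X_t$ and $e_i=\epsilon_t$, so that $Y_i=m(x_i)+e_i$. When $n$ is a power of two, the design-adapted Haar transform of [7] is $n^{-1/2}$ times the ordinary orthogonal Haar transform of $Y$. Its coefficients are
$$\hat d_{jk}=d_{jk}+\rho_{jk}, \tag{2.1}$$
where $d_{jk}$ is a function of $\mathbf x$ and $\rho_{jk}$ is the corresponding coefficient of $e$.

Suppose that the innovations are standard Gaussian, and let $\nu_{\mathbf x}$ be the conditional law of $e$ given $\mathbf x$. In regression, $\nu_{\mathbf x}$ would be the standard Gaussian law $\gamma$. In (1.1), each of the $n!$ possible time orders of $\mathbf x$ determines all innovations but the last. Hence $\nu_{\mathbf x}$ is carried by finitely many lines, and it is singular with respect to $\gamma$. We therefore use the quadratic Wasserstein distance $W_2$ and define
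$$\Delta_n=E\,W_2^2(\nu_{\mathbf x},\gamma)=\inf E\|e-\eta\|^2. \tag{2.2}$$
The infimum is over vectors $\eta\sim\gamma$, defined on an extension of the probability space and **independent of $\mathbf x$**. The norm is not divided by $n$, so an independent $\eta$ would cost $2n$.

By orthogonality, $\Delta_n/n$ is the smallest total mean squared error with which all the $\rho_{jk}$ can be replaced by independent $N(0,1/n)$ variables that are independent of the design.

## 3 Assumptions and methodology

### 3.1 Assumptions on the model

Throughout, $n\ge3$. We use the following conditions.

**(A1)** $X_t=\mu_t+\sigma_t\epsilon_t\in\mathbb R^d$, where $\mu_t\in\mathbb R^d$ and $\sigma_t\ge1$ are measurable functions of $X_0,\dots,X_{t-1}$. The $\epsilon_t$ are i.i.d. and independent of $X_0$.

**(A2)** For some $A\ge0$, $E|X_t|\le n^A$ for $1\le t<n$.

For the innovations we assume one of the following.

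**(G)** $\epsilon_t\sim N(0,I_d)$.

**(F)** $d=1$, and $\epsilon_t$ has a positive, continuously differentiable density $f$ with $I(f)=\int f'^2/f<\infty$.

In both cases $\epsilon_t=T(g_t)$ with $g_t$ standard Gaussian. Under (G), $T$ is the identity. Under (F), $T=F^{-1}\circ\Phi$, where $F$ is the distribution function of $f$. We define $\Delta_n$ by (2.2) with $e_i=g_t$ when $x_i=X_{t-1}$. For $d>1$, the design is ordered lexicographically. Finally, let
$$V_n=E\,\#\{\lfloor X_t\rfloor:1\le t<n\}$$
be the expected number of unit cubes visited. The letters $c,C$ denote positive constants that depend at most on $d$ and on the constants in the assumptions.

### 3.2 Main tool of the proofs

We first blur each innovation at a scale $h$. Given the past and the blurred innovation, $X_t$ is still random at scale $h$, so its law is nearly a mixture of fixed densities indexed by a lattice. We attach to each lattice point a stack of independent pairs, each consisting of a design point and a blurred innovation. The dynamics then only decides how many pairs are taken from each stack. The relative entropy of the blurred noise given the design is therefore controlled by the entropy of these counts. A transport inequality converts this into a distance, which we sum over dyadic $h$.

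Several ingredients are known. The stack representation of Markov chains is classical [4], and soft local times [18] are a continuous version. For finite alphabets, Effros et al. [10] show that sorting a Markov source by its context gives a nearly piecewise i.i.d. sequence. For white noise, our blurred conditional law is, up to end effects, a permutation mixture as studied by Han and Niles-Weed [13]. Smoothing and summation over scales are standard in optimal matching [3, 8, 14].

## 4 Main theoretical results

### 4.1 Univariate series with Gaussian innovations

**Theorem 4.1.** *Assume (A1), (A2), (G) and $d=1$. Then*
$$\Delta_n\le C\,V_n\log^{3/2}n .$$

**Remark 4.2.** We have $V_n\le2+2E\max_{1\le t<n}|X_t|$. If $\sigma_t=1$ and $|\mu_t|\le R$, then $V_n\le C(R+\sqrt{\log n})$. Hence $\Delta_n=O(\log^2n)$ in (1.1) for every bounded measurable $m$. The same holds if $E|X_0|<\infty$ and $|m(x)|\le b+\varrho|x|$ with $\varrho<1$.

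The next result shows that both factors in Theorem 4.1 are needed.

**Theorem 4.3.** *Assume (G) and $d=1$.*

*(i) In model (1.1), for every measurable $m$ and every $X_0$ independent of the innovations,*
$$\Delta_n\ge c\,V_n\log^{-3/2}n-C\log n .$$

*(ii) Let $n$ be large and $8\sqrt{\log n}\le R\le n^{1/4}$. The supremum of $\Delta_n$ over all models (A1) with $\sigma_t=1$ and $|\mu_t|\le R$ lies between $cR\log^{3/2}n$ and $CR\log^{3/2}n$.*

The lower bound in (ii) uses conditional means that depend on $n$ and on the distant past.

### 4.2 Non-Gaussian innovations

**Theorem 4.4.** *Assume (A1), (A2) and (F). Then*
$$\Delta_n\le C\,n^{1/3}(V_n\log n)^{2/3}.$$

This bound concerns the normal scores. If $T$ is Lipschitz, it also holds for the innovations themselves, with the i.i.d. variables $T(\eta_i)$ as approximation and an extra factor $\mathrm{Lip}(T)^2$. We do not claim that the exponent $1/3$ is optimal.

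### 4.3 Vector series

**Theorem 4.5.** *Assume (A1) and (G).*

*(i) If $d=2$ and (A2) holds, then $\Delta_n\le CV_n\log^4n$.*

*(ii) If $d\ge3$ and $\max_{1\le t<n}E|X_t|^q\le A'$ for some $q>2d/(d-2)$, then*
$$d\,(n^{1/2-1/d}-1)^2\le\Delta_n\le C\,n^{1-2/d}.$$
*The lower bound needs no moment condition.*

**Remark 4.6.** The problem contains that of optimal matching [1]. Let $X_0,\dots,X_n$ be i.i.d. with law $\gamma_d=N(0,I_d)$, and let $\hat F_n$ be the empirical law of the design. The empirical law of $e$ differs from $\hat F_n$ in one point. Convexity of $W_2^2$ then gives
$$\sqrt{\Delta_n}\ge\big(nE\,W_2^2(\hat F_n,\gamma_d)\big)^{1/2}-\sqrt{2d}.$$
The quantity in parentheses has order $\log\log n$ for $d=1$, $\log^2n$ for $d=2$, and $n^{1-2/d}$ for $d\ge3$; see [6, 14]. For the Gaussian model (1.1) with $|m|\le1$, the worst-case order thus lies between $\log\log n$ and $\log^2n$. We leave its exact value open.

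## 5 Consequences for the estimation of autoregressive models

### 5.1 Examples of models

The AR, CHARN, ARCH and AR-ARCH models of [7, Section 5.1] satisfy (A1) after rescaling, provided that the volatility is bounded away from zero. The piecewise constant model (5.5) of [7] has bounded $m$ and Gaussian innovations, so its cost is $O(\log^2n)$.

A Gaussian random walk started at zero covers a distance of order $\sqrt n$ in steps of size $O(\sqrt{\log n})$. Hence $c\sqrt{n/\log n}\le V_n\le C\sqrt n$, and Theorems 4.1 and 4.3 give $\Delta_n=n^{1/2+o(1)}$.

### 5.2 Conditional risk of design-adapted estimators

In model (1.1), put $\theta=(m(x_i))_{i\le n}$ and $\|u\|_n^2=\|u\|^2/n$. For an estimator $\hat\theta(\mathbf x,Y)$, let
$$\mathcal R(\mathbf x)=E\big[\|\hat\theta(\mathbf x,Y)-\theta\|_n^2\mid\mathbf x\big].$$
Let $r(\mathbf x)$ be its risk in the regression model with fixed design $\mathbf x$ and i.i.d. errors distributed as $\epsilon_1$.

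**Proposition 5.1.** *In model (1.1), assume (G), or (F) with $T$ Lipschitz. If $\hat\theta(\mathbf x,\cdot)$ is $\Lambda$-Lipschitz for every $\mathbf x$, then*
$$E\big(\sqrt{\mathcal R(\mathbf x)}-\sqrt{r(\mathbf x)}\big)^2\le\Lambda^2\,\mathrm{Lip}(T)^2\,\Delta_n/n .$$

*Proof.* Take $\eta$ as in (2.2) and apply $T$ coordinatewise. Since $\eta$ is independent of $\mathbf x$, the conditional risk of $\hat\theta(\mathbf x,\theta+T(\eta))$ is $r(\mathbf x)$. This vector is within $\Lambda\,\mathrm{Lip}(T)\|e-\eta\|$ of $\hat\theta(\mathbf x,Y)$. Apply Minkowski's inequality given $\mathbf x$, square, and take expectations. ∎

One may take $\Lambda=1$ for soft thresholding in any design-adapted orthonormal basis, for isotonic regression, and for least squares with a convex penalty.

For example, assume (G), let $m$ be bounded, and let $n$ be a power of two. Soft-threshold all $n$ Haar coefficients, including the scaling coefficient, at $\sqrt{2\log n/n}$. Theorem 1 of Donoho and Johnstone [9] gives
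$$r(\mathbf x)\le(2\log n+1)\Big(n^{-1}+\sum_{j,k}\min(d_{jk}^2,n^{-1})\Big).$$
The thresholded coefficients $\hat d^{\,t}_{jk}$ therefore satisfy
$$\Big(E\sum_{j,k}(\hat d^{\,t}_{jk}-d_{jk})^2\Big)^{1/2}\le\Big\{(2\log n+1)\Big(\frac1n+E\sum_{j,k}\min\big(d_{jk}^2,\tfrac1n\big)\Big)\Big\}^{1/2}+\frac{C\log n}{\sqrt n}.$$

Theorem 4.6 of [7] allows non-Gaussian noise. It uses a threshold larger by a factor of order $\sqrt{\log n}$, keeps only the levels $2^j\le Cn^{1-\alpha}$, and has an additive term of order $n^{-\alpha}$ up to logarithms. For Gaussian noise and bounded $m$, none of these three losses is necessary.

## 6 Proof of the main theorems

### 6.1 Upper bounds

#### 6.1.1 Preliminaries

Write $\ell=\log n$, $D$ for relative entropy and $H$ for Shannon entropy. Let $\zeta_t$ be i.i.d. with law $\gamma_d$, independent of the series. For $s>0$, put $a=e^{-s}$, $h=\sqrt{1-a^2}$ and
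$$\xi_t=ag_t+h\zeta_t,\qquad Z_t=hg_t-a\zeta_t .$$
Then $\xi_t$ and $Z_t$ are independent standard Gaussian vectors, and $g_t=a\xi_t+hZ_t$.

Let $\xi$ be the vector of the $\xi_t$, arranged in the same order as $e$. Its conditional law given $\mathbf x$ is $\nu_{\mathbf x}P_s$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Define
$$\mathcal D(s)=E\,D(\nu_{\mathbf x}P_s\,\|\,\gamma),\qquad\mathcal D_j=\mathcal D(4^{-j}).$$
For $s=4^{-j}$ we have $2^{-j-1}\le h<1$.

**Lemma 6.1.** *For every integer $J\ge0$,*
$$\sqrt{\Delta_n}\le2^{-J}\sqrt{2nd}+2\sum_{j=0}^J2^{-j}\sqrt{\mathcal D_j}.$$

To bound $\mathcal D(s)$, we give each $X_t$, $1\le t<n$, a label $K_t\in L^{-1}\mathbb Z^d$, where $L\ge1$ is an integer. The label is drawn, with fresh randomization, from a law depending only on $X_0,\dots,X_t$ and $\xi_t$. We list the variables in the order
$$X_0,\ \xi_1,K_1,X_1,\ \xi_2,K_2,X_2,\ \dots,\ \xi_{n-1},K_{n-1},X_{n-1},\ \xi_n . \tag{6.1}$$
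Each $\xi_t$ is independent of the variables that precede it. Let $\mathcal G_t$ be generated by the variables preceding $X_t$. Put $N_k=\#\{t:K_t=k\}$ and $N=(N_k)_k$.

**Lemma 6.2.** *For any fixed probability densities $b_k$,*
$$\mathcal D(s)\le H(N)+\kappa,\qquad\text{where }\ \kappa=\sum_{t=1}^{n-1}E\,D\big(\mathrm{Law}(X_t\mid\mathcal G_t)\,\|\,b_{K_t}\big).$$

**Lemma 6.3.** *(a) If $L\le Cn$ and $E|K_t|\le Cn^A$ for all $t$, then $H(N)\le C\ell\,E\#\{k:N_k>0\}$.*

*(b) If $E|K_t|^q\le C$ for all $t$ and $d/(q+d)<\beta<1$, then $H(N)\le C_\beta\, n^\beta L^{d(1-\beta)}$.*

**Lemma 6.4.** *Assume (A1) and (G). Let $\lambda\ge1$ and $L=\lceil\sqrt\lambda/h\rceil$, and let $b_k$ be the $N(k,h^2I_d/2)$ density. There are labels for which the conditional density of $X_t$ given $\mathcal G_t$ lies between $\exp(-2de^{-\lambda})\,b_{K_t}$ and $\exp(2de^{-\lambda})\,b_{K_t}$.*

#### 6.1.2 Proof of Theorem 4.1 and of the upper bounds in Theorem 4.5

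Use the labels of Lemma 6.4. Then $\kappa\le2dne^{-\lambda}$, every moment of $X_t-K_t$ is bounded, and
$$P(|X_t-K_t|_\infty\le1\mid\mathcal G_t)\ge c .$$

Let $\tau_z$ be the first $t$ with $K_t\in z+[0,1)^d$, for $z\in\mathbb Z^d$. Since $\{\tau_z=t\}\in\mathcal G_t$, the probability $P(\tau_z<n)$ is at most $1/c$ times the probability that $X_1,\dots,X_{n-1}$ visit one of the $3^d$ cubes equal or adjacent to this one. Each cube contains $L^d$ labels. Summing over $z$ gives
$$E\#\{k:N_k>0\}\le CL^dV_n .$$

*The case $d\le2$.* Take $\lambda=\ell$ and $J=\lceil\log_4n\rceil$. For $j\le J$ we have $L\le C2^j\sqrt\ell\le Cn$. Lemmas 6.2 and 6.3(a), with $V_n\ge1$, give
$$\mathcal D_j\le C(2^j\sqrt\ell)^d\,V_n\,\ell .$$
Insert this in Lemma 6.1. For $d=1$ the sum is geometric, and $\Delta_n\le CV_n\ell^{3/2}$. For $d=2$ there are $O(\ell)$ terms, each at most $C\ell\sqrt{V_n}$, so $\Delta_n\le CV_n\ell^4$.

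*The case $d\ge3$.* The condition on $q$ allows us to choose $\beta$ with $d/(q+d)<\beta<1-2/d$. Define $J$ by $2^{dJ}\le n<2^{d(J+1)}$. At level $j=J-i$, take $\lambda=1+di$. Then $L^d\le Cn2^{-di}(1+i)^{d/2}$, and Lemmas 6.2 and 6.3(b) give
$$\mathcal D_{J-i}\le Cn\,2^{-d(1-\beta)i}(1+i)^{d/2}.$$
By Lemma 6.1,
$$\sqrt{\Delta_n}\le C2^{-J}\sqrt n\,\sum_{i\ge0}2^{\,i-d(1-\beta)i/2}(1+i)^{d/4}.$$
The series converges because $d(1-\beta)>2$. Hence $\Delta_n\le Cn^{1-2/d}$. ∎

#### 6.1.3 Proof of Theorem 4.4

Take $K_t=\lfloor LX_t\rfloor/L$, and let $b_k$ be uniform on $[k,k+1/L)$. At most $LV_n$ labels are occupied on average. Lemma 6.3(a) thus gives $H(N)\le CLV_n\ell$ when $L\le Cn$.

To bound $\kappa$, let $S=T^{-1}$ and let $\varphi$ be the standard normal density. The conditional density $f_t$ of $\epsilon_t$ given $\xi_t$ is proportional to $f(u)\varphi((\xi_t-aS(u))/h)$. Therefore
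$$(\log f_t)'(\epsilon_t)=(f'/f)(\epsilon_t)+ah^{-1}\zeta_tS'(\epsilon_t).$$
Since $\zeta_t$ is independent of $\epsilon_t$,
$$E\,I(f_t)=I(f)+a^2h^{-2}E\,S'(\epsilon_t)^2 .$$

Put $w=f\circ F^{-1}$ on $(0,1)$. Then $\int w'^2=I(f)$, so $w$ has limits at both endpoints. These limits vanish because $f$ is integrable. By concavity, $\varphi(\Phi^{-1}(v))\ge\sqrt{2/\pi}\min(v,1-v)$. Hardy's inequality on each half of $(0,1)$ yields
$$E\,S'(\epsilon_t)^2=\int_0^1\frac{w(v)^2}{\varphi(\Phi^{-1}(v))^2}\,dv\le2\pi I(f).$$
Hence $E\,I(f_t)\le8I(f)/h^2$.

Given the variables preceding $K_t$ in (6.1), $X_t$ has Fisher information $\sigma_t^{-2}I(f_t)\le I(f_t)$. The logarithmic Sobolev inequality on an interval of length $1/L$ bounds the relative entropy of a density $p$ with respect to the uniform law by $L^{-2}\int p'^2/p$. Apply it on each cell and average over the cells. This gives $\kappa\le Cn/(Lh)^2$, and so
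$$\mathcal D(s)\le C\{LV_n\ell+n/(Lh)^2\}.$$

If $V_n\ell>n$, the theorem follows from $\Delta_n\le2n$. Otherwise take $J=\lceil\log_4n\rceil$ and $L=\lceil(n/(h^2V_n\ell))^{1/3}\rceil\le Cn$. Then $\mathcal D_j\le C4^{j/3}n^{1/3}(V_n\ell)^{2/3}$ for $j\le J$, and Lemma 6.1 completes the proof. ∎

#### 6.1.4 Proof of auxiliary lemmas

*Proof of Lemma 6.1.* For a law $\nu$ with $D(\nu\|\gamma)<\infty$, we use
$$W_2^2(\nu,\gamma)\le2D(\nu\|\gamma),\qquad W_2^2(\nu,\nu P_s)\le sD(\nu\|\gamma).$$
The first inequality is Talagrand's [19]. For the second, recall that along $s\mapsto\nu P_s$ the relative entropy decreases at a rate equal to the relative Fisher information, and the squared Wasserstein speed is at most that information ([17], [2, Chapter 11]). The Cauchy–Schwarz inequality then gives the bound.

Put $\nu_j=\nu_{\mathbf x}P_{4^{-j}}$. We obtain
$$EW_2^2(\nu_0,\gamma)\le2\mathcal D_0,\qquad EW_2^2(\nu_j,\nu_{j-1})\le3\cdot4^{-j}\mathcal D_j\quad(j\ge1).$$
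With $s=4^{-J}$, we also have
$$EW_2^2(\nu_{\mathbf x},\nu_J)\le\sum_tE|g_t-\xi_t|^2\le2nd\,4^{-J}.$$
The triangle inequality and Minkowski's inequality give the result. ∎

*Proof of Lemma 6.2.* Assume that the right-hand side is finite. Let $P$ be the law of the sequence (6.1). Define $P'$ by replacing the conditional law of each $X_t$, $t\ge1$, by $b_{K_t}$, and keeping all other conditional laws. By the chain rule, $D(P\|P')=\kappa$.

The law $P'$ can be realized as follows. Draw $(X_0,\xi_1)$. Independently, draw for each $k$ an infinite stack of i.i.d. pairs with law $b_k\otimes\gamma_d$. At time $t$, draw $K_t$ from its conditional law given the preceding variables. Then take as $(X_t,\xi_{t+1})$ the first unused pair in stack $K_t$.

Fix a deterministic count vector $\mathbf n=(n_k)$. Consider $(X_0,\xi_1)$ together with the first $n_k$ pairs of every stack $k$. Their second coordinates are i.i.d. Gaussian and independent of all their first coordinates. After sorting by the first coordinate, this collection therefore has a law of the form $\pi_{\mathbf n}\otimes\gamma$. On $\{N=\mathbf n\}$, it coincides with $(\mathbf x,\xi)$. Consequently, for every Borel set $B$,
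$$P'\big(N=\mathbf n,\ (\mathbf x,\xi)\in B\big)\le(\pi_{\mathbf n}\otimes\gamma)(B). \tag{6.2}$$

Let $U=(N,\mathbf x,\xi)$ and $p(\mathbf n)=P(N=\mathbf n)$. Define a law $Q$ for $U$ by $Q(\{\mathbf n\}\times B)=p(\mathbf n)(\pi_{\mathbf n}\otimes\gamma)(B)$. By (6.2), $dP'_U/dQ\le1/p(N)$ wherever $p(N)>0$. Hence
$$D(P_U\|Q)\le D(P_U\|P'_U)+E\log\frac1{p(N)}\le\kappa+H(N).$$

Under $Q$, the vector $\xi$ has law $\gamma$ and is independent of $\mathbf x$. Discarding $N$ and applying the chain rule gives $\mathcal D(s)\le D(P_U\|Q)$. ∎

*Proof of Lemma 6.3.* (a) Encode $N$ by listing the occupied labels with their counts. This gives a prefix code of length at most
$$C\sum_{k:N_k>0}\{\ell+\log(1+L|k|)\},$$
and the mean length bounds $H(N)$. Now
$$\log(1+L|k|)\le\log(1+Ln^{A+1})+|k|\,n^{-A-1}.$$
The first term is at most $C\ell$. The sum of the second terms over occupied labels has mean at most $n^{-A-1}\sum_tE|K_t|\le C$. At least one label is occupied, so (a) follows.

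(b) A nonnegative integer variable with mean $u$ has entropy at most $(1+u)\log(1+u)-u\log u\le C_\beta u^\beta$. By subadditivity of entropy and Hölder's inequality,
$$H(N)\le C_\beta\Big(\sum_k(1+|k|)^qEN_k\Big)^\beta\Big(\sum_k(1+|k|)^{-q\beta/(1-\beta)}\Big)^{1-\beta}.$$
The first sum is at most $Cn$. The second is at most $C_\beta L^d$, since $q\beta/(1-\beta)>d$. ∎

*Proof of Lemma 6.4.* Let $\varphi_v$ be the $N(0,v^2I_d)$ density. Given the variables preceding $K_t$, the point $X_t$ has density $\varphi_{\sigma_th}(\cdot-y)$, where $y=\mu_t+\sigma_ta\xi_t$. Put
$$\tau^2=h^2/2,\qquad v^2=\sigma_t^2h^2-\tau^2\ge\tau^2,\qquad u^{-2}=v^{-2}+\tau^{-2}.$$
Then $u\ge h/2$. With $z(x)=u^2(y/v^2+x/\tau^2)$,
$$\varphi_{\sigma_th}(x-y)\,\varphi_u(k-z(x))=\varphi_v(k-y)\,\varphi_\tau(x-k). \tag{6.3}$$

By Poisson summation,
$$\Theta(z):=L^{-d}\sum_{k\in L^{-1}\mathbb Z^d}\varphi_u(k-z)=\prod_{i=1}^d\Big(1+2\sum_{j\ge1}e^{-2\pi^2u^2L^2j^2}\cos(2\pi jLz_i)\Big).$$
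Since $2\pi^2u^2L^2\ge4\lambda$, we have $|\log\Theta|\le de^{-\lambda}$.

Given $X_t=x$, choose $K_t=k$ with probability $L^{-d}\varphi_u(k-z(x))/\Theta(z(x))$. By (6.3), the density of $X_t$ given $\mathcal G_t$ is proportional to $\varphi_\tau(x-K_t)/\Theta(z(x))$. Normalizing proves the claim. ∎

### 6.2 Lower bounds

In this section, $\eta\sim\gamma$ is any vector independent of $\mathbf x$.

#### 6.2.1 Proof of Theorem 4.3(i)

Put $r=3\sqrt\ell$ and $y_i=m(x_i)$. Let $\Omega$ be the event that all $|e_i|$ and $|\eta_i|$ are at most $r$. Then $P(\Omega^c)\le4n^{-7/2}$.

For $z\in\mathbb Z$, let $M_z$ be the number of $y_i$ in the block $[4rz-2r,4rz+2r)$. Define
$$\mathcal Z=\{z:M_z\ge1,\ M_{z-1}\le2M_z,\ M_{z+1}\le2M_z\}.$$
This set is a function of $\mathbf x$.

Start from an occupied block, and move to a neighbour with more than twice its count for as long as possible. We reach $\mathcal Z$ in at most $\log_2n$ steps. Hence there are at most $C\ell\,\#\mathcal Z$ occupied blocks. On $\Omega$, each of $X_1,\dots,X_n$ lies within $r$ of such a block. Therefore
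$$V_n\le C\ell^{3/2}E\#\mathcal Z+C. \tag{6.4}$$

Define
$$\psi_z(u)=(5r-|u-4rz|)_+,\qquad S_z=\sum_i\psi_z(y_i+\eta_i)-\sum_i\psi_z(x_i).$$
If $y_i$ lies in block $z$, then $\psi_z$ is affine with slope $\pm1$ on a unit interval having $y_i$ as an endpoint. Thus $\mathrm{Var}(\psi_z(y_i+\eta_i)\mid\mathbf x)\ge c$. The $\eta_i$ are independent given $\mathbf x$, so
$$E\sum_{z\in\mathcal Z}S_z^2/M_z\ge c\,E\#\mathcal Z. \tag{6.5}$$

On the other hand, the points $y_i+e_i$ are $X_1,\dots,X_n$ in some order. Hence
$$S_z=\sum_i\{\psi_z(y_i+\eta_i)-\psi_z(y_i+e_i)\}+\psi_z(X_n)-\psi_z(X_0).$$
On $\Omega$, only the $y_i$ in blocks $z-1,z,z+1$ contribute to this sum. For $z\in\mathcal Z$, there are at most $5M_z$ of them. Also, $\psi_z$ is 1-Lipschitz and $\sum_z\psi_z\le15r$. The Cauchy–Schwarz inequality gives, on $\Omega$,
$$\sum_{z\in\mathcal Z}S_z^2/M_z\le30\|e-\eta\|^2+Cr^2 .$$

On $\Omega^c$, the left side is at most $(30nr)^2$, which contributes $O(1)$ to the mean. With (6.5), this yields $E\#\mathcal Z\le C(\Delta_n+\ell)$. Now apply (6.4). ∎

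#### 6.2.2 Proof of Theorem 4.3(ii)

The upper bound follows from Theorem 4.1 and Remark 4.2. For the lower bound, we write the signs of some early innovations into the Fourier coefficients of the design. This amounts to a code for a noisy permutation channel in the sense of [15]. Put
$$J=\Big\lfloor\frac{R\sqrt\ell}{4\pi}\Big\rfloor,\qquad b=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\qquad B=Jb,\qquad\omega_j=\frac{2\pi j}R\quad(1\le j\le J).$$
Then $B$ has order $R\ell^{3/2}$, $B=o(\sqrt n)$, and $e^{-\omega_j^2/2}\ge n^{-1/8}$.

*The model.* Let $X_0=-R$, $\mu_t=-R$ for $1\le t<B$, and $\mu_B=\mu_n=0$. At time $B$, the innovations $\epsilon_1,\dots,\epsilon_B$ are known. List their signs in the increasing order of $X_0,\dots,X_{B-1}$. Read the list as the binary digits of $J$ numbers $\vartheta_j\in2^{-b}\{0,\dots,2^b-1\}$.

Put $n'=n-1-B$. For $1\le i\le n'$, let $\mu_{B+i}$ be the $i/n'$ quantile of the density
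$$\frac1R\Big(1+\frac1J\sum_{j=1}^J\vartheta_j\cos(\omega_ju)\Big),\qquad0\le u\le R .$$

*Recovery of the signs.* The variation of $\cos(\omega_ju)$ on $[0,R]$ is $4j$. Therefore
$$\Big|\sum_{i=1}^{n'}\cos(\omega_j\mu_{B+i})-\frac{n'\vartheta_j}{2J}\Big|\le4J .$$
Given $X_0,\dots,X_B$, the $X_{B+i}$ are independent, and $\cos(\omega_jX_{B+i})$ has mean $e^{-\omega_j^2/2}\cos(\omega_j\mu_{B+i})$. Apply Hoeffding's inequality with deviation $3\sqrt{n\ell}$, and bound each of the first $B+1$ design terms by one. With probability at least $1-n^{-4}$, for all $j\le J$,
$$\Big|\sum_{i=1}^n\cos(\omega_jx_i)-e^{-\omega_j^2/2}\frac{n'\vartheta_j}{2J}\Big|\le4\sqrt{n\ell}.$$

The possible values of the second term are at least $cn^{21/40}/\sqrt\ell$ apart. For large $n$, rounding therefore recovers every $\vartheta_j$ from $\mathbf x$.

Moreover, all $|\epsilon_t|$ are smaller than $R/2$ with probability at least $1-2n^{-7}$. In that case $X_0,\dots,X_{B-1}$ are the $B$ smallest design points. We obtain functions $\hat s_i(\mathbf x)\in\{-1,1\}$, $i\le B$, with the following property. Outside an event $\Omega'$ of probability at most $2n^{-4}$,
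$$\sum_{i\le B}\hat s_ie_i=\sum_{t\le B}|\epsilon_t| .$$

*Conclusion.* Since $E[\hat s_i\eta_i]=0$,
$$\sqrt{B\,E\|e-\eta\|^2}\ge E\sum_{i\le B}\hat s_ie_i\ge B\sqrt{2/\pi}-2E\Big[1_{\Omega'}\sum_{t\le n}|\epsilon_t|\Big]\ge B/2$$
for large $n$. Thus $\Delta_n\ge B/4$. ∎

#### 6.2.3 Proof of the lower bound in Theorem 4.5

Let $\Pi$ be the permutation that gives the time order of the design. Let $e'$ be $e$ with its entry $\epsilon_n$ replaced by zero. By (A1), $e'$ is a function of $(\mathbf x,\Pi)$. Since $\eta$ is independent of $\mathbf x$, the mutual information satisfies
$$I(\eta;e')\le I(\eta;\Pi\mid\mathbf x)\le\log n!\le n\log n .$$

The Gaussian law maximizes entropy for a given second moment, so
$$I(\eta;e')\ge\frac{nd}2\log\frac{nd}{E\|\eta-e'\|^2}.$$
It follows that $E\|\eta-e'\|^2\ge d\,n^{1-2/d}$. Finally, $E\|e-e'\|^2=d$, and Minkowski's inequality gives the result. ∎
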